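# A Linear-Time Dichotomy for Self-Join-Free First-Order Queries over Binary Relations

Claude

*Autonomous unpublished manuscript*

**Two-Variable Logic, Quantified Triangles, and Nested Queries of Higher Arity**

## Abstract

Two-variable first-order sentences can be evaluated in time linear in the size $m$ of a sparse structure. We prove a converse for every equality-free, self-join-free first-order sentence over unary and binary relations, with no restriction on negation, disjunction or quantifier alternation. Either the sentence is equivalent on finite structures to a two-variable sentence, or one of four quantified triangle problems reduces to it in linear time. It is decidable which case holds.

In the second case, every query plan that compares elements only for equality builds a table with $\Omega(m^{3/2})$ rows, even if it uses aggregates, arithmetic and recursion. This bound is unconditional. For arbitrary algorithms, linear time coincides with two-variable definability on these sentences if and only if none of the four problems is solvable in $O(n^2)$ time on $n$-vertex graphs.

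For higher arities, we prove a corresponding dichotomy for self-join-free queries built from nested NOT EXISTS blocks. It classifies individual queries under a connectivity condition, and all such queries up to repetition of subqueries.

## 1 Introduction

Bounding the number of variables is the standard way to make first-order query evaluation efficient. Nakamura and Uezato [1] studied the cost of the $k$-variable fragment $\mathsf{FO}^k$ on structures of size $m$. They evaluate fixed $\mathsf{FO}^2$-sentences in $O(m)$ time, and $\mathsf{FO}^3$-sentences in matrix multiplication time. For $k\ge4$, they obtain an $m^k$ barrier from a MAX-3-SAT hypothesis. That hypothesis has since been refuted (see [3, 4]), and Lampis and Lu [2] have broken the barrier.

These results concern the hardest sentences of a fragment. The variables written in a particular sentence say little about its cost. For example,
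$$\forall x\,\exists y\,\exists z.\ (R(x,y)\lor S(x,z))\land T(y,z)$$
has three variables, and its atoms form a triangle. Distributing the disjunction turns it into a two-variable sentence. Now consider
$$\exists x\,\exists y\,\exists z\,\mathsf Qu.\ T(x,y)\land\bigl((R(x,z)\land U(u))\lor(S(y,z)\land V(u))\bigr).$$
For $\mathsf Q=\exists$, two variables again suffice. For $\mathsf Q=\forall$, the sentence detects triangles: let $U$ and $V$ partition the universe into nonempty parts. Thus neither the graph of the atoms nor the connectives between them determine the complexity.

**Main Question.** *Which individual first-order sentences can be evaluated in linear time? Over binary relations, is two-variable definability the only explanation?*

As in the classical dichotomies for conjunctive queries, we study *self-join-free* sentences, in which no relation symbol occurs twice.

### 1.1 Our contribution

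**Main Dichotomy** (see Theorem 1 and Corollary 2). *Let $\varphi$ be an equality-free, self-join-free sentence over unary and binary relations. The following conditions are equivalent and decidable.*

1. *$\varphi$ is equivalent on finite structures to an $\mathsf{FO}^2$-sentence.*
2. *$\varphi$ has a query plan, in the sense of §2, whose tables have $O(m)$ rows.*
3. *$\varphi$ has such a plan whose tables have $o(m^{3/2})$ rows.*

*If none of the four problems in Table 1 is solvable in $O(n^2)$ time, these conditions are also equivalent to evaluation in $O(m)$ time on a word RAM.*

So, within this class, the Boolean modal logic $\mathcal{ML}^\star$ of [1] expresses everything that has a linear plan.

The technical contributions are as follows.

- We give a quantifier elimination procedure that either produces a two-variable sentence or exposes a hard triangle problem. Elimination duplicates atoms, so a cycle in an intermediate formula may be redundant. A construction that we call *grafting* turns every essential cycle into a reduction to the original sentence.
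- We define acyclicity for nested NOT EXISTS queries of any arity, and prove a dichotomy for it under the restrictions in Theorem 3.
- We show that some restriction is needed at higher arity. A self-join-free sentence of arity five can be evaluated in linear time but has no linear plan (Proposition 10).

### 1.2 Related work

**Linear-time queries.** Yannakakis [5] evaluates acyclic Boolean conjunctive queries in linear time. Conditional converses were developed by Bagan, Durand and Grandjean [6] and by Brault-Baron [7]. Negated atoms are handled by signed acyclicity [7, 8] and by related width measures [9, 10]. Section 6 builds on their use of inclusion–exclusion and of cycles and simplices as obstructions. Those dichotomies do not cover quantifier alternation.

**The number of variables.** Chen [11] characterizes fixed-parameter tractability for bounded-arity first-order classes that are closed under syntactic rewriting and replacement of relation symbols. That closure permits duplicated atoms to be treated as independent, which we cannot do for a single sentence. The closest work to our decidability result is that of Chen, Mogavero and Thompson [12], on width minimization for self-join-free quantified conjunctive queries. Those queries have no disjunction.

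**Query plans.** Leinders and Van den Bussche [13] identify linear relational algebra, without aggregates, with the semijoin algebra. Section 4 applies established tools: the Cai–Fürer–Immerman construction [14], Hella's bijective game [15], and its use for aggregates [16]. The use of covers of large girth in §5 follows Otto [17].

### 1.3 Organization

Section 2 fixes the models, and §3 states the dichotomies. Section 4 proves the unconditional lower bound. Sections 5 and 6 treat binary signatures and nested queries. Section 7 gives consequences and open problems.

## 2 Preliminaries

Structures are finite and nonempty, and relations are given as lists of tuples. The size $m$ is the number of elements plus the number of tuples. Sentences are fixed, so constants may depend on them. Running times refer to the word RAM. Equivalence always means equivalence on finite structures. We write $[k]=\{1,\dots,k\}$.

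**Plans.** A *table* is a finite set of rows of a fixed length, whose entries are elements or numbers. The *shape* of a row records its numbers, their positions, and the equalities among its entries.

A *plan* is a program with finitely many table variables. It starts from the input relations, the universe, and constant tables of numbers. It has loops and conditionals that test emptiness, and these operations:

- union, difference and equijoin;
- permuting or copying columns;
- selecting rows, or appending a number, according to any function of the shape;
- grouping by some columns, and optionally appending any numerical function of the multiset of shapes in each group.

Projection is a special case of grouping. Plans thus include relational algebra with arithmetic, aggregates and recursion, but they cannot inspect the names or order of elements. A plan is *linear* if all its tables have $O(m)$ rows. The linear plans constructed below have no loops and run in $O(m)$ time by radix sorting.

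**Simplex sentences.** Let $k\ge3$. An instance of order $k$ has domains $D_1,\dots,D_k$, each of size $n$, and relations $R_1,\dots,R_k$. The variable $x_i$ ranges over $D_i$, and $R_i$ has all variables except $x_i$ as arguments. A *simplex sentence* of order $k$ has the form
$$\mathsf Q_1x_1\cdots\mathsf Q_{k-2}x_{k-2}\ (\mathsf Q_{k-1}x_{k-1}:R_k)\ \exists x_k.\ \bigwedge_{i<k}R_i .$$
Here $(\exists x:R)\,\psi$ means $\exists x\,(R\land\psi)$, and $(\forall x:R)\,\psi$ means $\forall x\,(R\to\psi)$.

| $\mathsf Q_1\mathsf Q_2$ | Question about a tripartite graph |
|---|---|
| $\exists\exists$ | Is there a triangle? |
| $\forall\exists$ | Does every vertex of $D_1$ lie in a triangle? |
| $\forall\forall$ | Does every edge between $D_1$ and $D_2$ lie in a triangle? |
| $\exists\forall$ | Is there a vertex of $D_1$ all of whose edges to $D_2$ lie in triangles? |

*Table 1. The simplex sentences of order 3.*

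**Simplex hypothesis of order $k$.** *No simplex sentence of order $k$ can be evaluated in $O(n^{k-1})$ time.*

The existential case is the usual assumption in linear-time query dichotomies [7]. The recent hyperclique algorithms do not refute it [3]. The other prefixes are additional assumptions. For $k=3$, Corollary 2 shows that they are unavoidable.

A simplex sentence $\sigma$ of order $k$ *reduces to* $\varphi$ if some plan converts instances of $\sigma$ into structures as follows.

- The truth value of $\varphi$ always equals that of $\sigma$, or always equals its negation.
- The plan runs in $O(n^{k-1})$ time and has tables with $O(n^{k-1})$ rows.
- Each new element is encoded by a number and at most one old element.

An $O(m)$ algorithm for $\varphi$ then refutes the hypothesis of order $k$.

## 3 Dichotomy Theorems: Precise Statements and Technical Overview

**Theorem 1 (Binary signatures).** *Let $\varphi$ be an equality-free, self-join-free sentence over unary and binary relations. Exactly one of the following holds, and it is decidable which.*

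**Tractable case.** *One can compute an $\mathsf{FO}^2$-sentence equivalent to $\varphi$. Moreover, $\varphi$ has a linear plan and can be evaluated in $O(m)$ time.*

**Hard case.** *A simplex sentence of order 3 reduces to $\varphi$. No $\mathsf{FO}^2$-sentence is equivalent to $\varphi$, and every plan for $\varphi$ builds a table with $\Omega(m^{3/2})$ rows on infinitely many inputs.*

**Corollary 2.** *The simplex hypothesis of order 3 is equivalent to the following statement: a sentence as in Theorem 1 can be evaluated in $O(m)$ time if and only if it is equivalent to an $\mathsf{FO}^2$-sentence.*

For higher arities, a *nested query* is a sentence generated by
$$B\ ::=\ \exists Z_B.\ a_1\land\dots\land a_r\land\neg B_1\land\dots\land\neg B_s\qquad(r\ge1,\ s\ge0).$$
The $a_j$ are relational atoms. Every variable of $Z_B$ occurs in some $a_j$, and no variable is quantified twice. The set $Z_B$ may be empty. The *blocks* $B$ form a rooted tree, and $X_B$ denotes the variables quantified in the proper ancestors of $B$.

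A *selection* is a set of blocks closed under taking parents. For a selection $S$ and $B\in S$, let $H(S,B)$ be the following hypergraph on $X_B\cup Z_B$. One edge is $X_B$. In addition, each atom of $B$ or of a descendant in $S$ gives an *atom edge*, consisting of its variables in $X_B\cup Z_B$.

The query is *acyclic* if every $H(S,B)$ is $\alpha$-acyclic, that is, has a join tree. For conjunctive queries with negated atoms, this is signed acyclicity.

A *variant* of a query is obtained by replacing each negated block, recursively, by any number of variants of it, each negated and with fresh names. The number may be zero. A query is *correlated* if each non-root block $B$ satisfies these conditions:

- Some atom of $B$ contains a variable quantified in its parent.
- If $Z_B=\emptyset$, then $B$ is a single atom.
- Otherwise, every atom of $B$ meets $Z_B$, and these atoms connect $Z_B$.

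**Theorem 3 (Nested queries).** *Let $\varphi$ be a self-join-free nested query of any arity.*

**Tractable case.** *If $\varphi$ is acyclic, then $\varphi$ and all its variants have linear plans and can be evaluated in $O(m)$ time.*

**Hard case.** *Otherwise, a simplex sentence of some order $k\ge3$ reduces to a variant of $\varphi$. Every plan for that variant builds a table with $\Omega(m^{k/(k-1)})$ rows on infinitely many inputs. If $\varphi$ is correlated, both conclusions hold for $\varphi$ itself.*

### 3.1 Technical overview

For Theorem 1, we eliminate quantifiers from the inside out. At each stage, every dependence between distinct free variables is described by a tree-shaped conjunctive query, called a *pattern*. Each pattern belongs to one of the players $\exists$ and $\forall$.

Eliminating $\exists x_i$ can fail in two ways. A pattern of $\forall$ may touch $x_i$, or patterns of $\exists$ may close a cycle through $x_i$. To determine whether this matters, we rebuild a structure so that each pattern has its own detachable witness, called a graft. If the offending grafts can be detached without changing the truth value, elimination continues. Otherwise, we attach copies of them according to an input graph and obtain a problem of Table 1.

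For Theorem 3, we maintain an integer combination of joins, indexed by selections. Acyclicity lets us sum out a whole block in linear time. A cyclic $H(S,B)$ instead contains a chordless cycle or a simplex, which carries the reduction.

## 4 Hardness: Simplex Sentences Need Large Tables

Fix $k\ge3$ and a family $\mathcal E$ of nonempty subsets of $[k]$ that covers every pair. An element of *sort* $i$ consists of an index in $[N]$ and a binary vector of even weight, with one coordinate for each $e\in\mathcal E$ containing $i$. Write $x[e]$ for that coordinate.

For $c\in\mathbb F_2^{\mathcal E}$, the structure $\mathbb A_c$ has the sorts as unary relations, together with
$$R_e=\Bigl\{(x_i)_{i\in e}:\ \sum_{i\in e}x_i[e]=c_e\Bigr\}\qquad(e\in\mathcal E).$$
Fix $e_0\in\mathcal E$, and put $\mathbb A=\mathbb A_0$ and $\mathbb A'=\mathbb A_{1_{e_0}}$, where $1_e$ denotes a unit vector.

**Lemma 4.** *Let $N>k$. A plan that distinguishes $\mathbb A$ from $\mathbb A'$ builds, on one of them, a row with at least $k$ distinct elements. The table containing that row has at least $(N-k)^k$ rows.*

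*Proof.* Every table is invariant under permuting elements with the same sort and vector. So the second assertion follows from the first.

A *shift* $\gamma$ adds a fixed even vector $\gamma_i$ to the elements of each sort $i$. It maps $\mathbb A$ onto $\mathbb A_{\partial\gamma}$, where $(\partial\gamma)_e=\sum_{i\in e}\gamma_i[e]$. Call $\gamma$ *safe for* $P\subseteq[k]$ if
$$\partial\gamma=1_{e_0}+1_e\quad\text{for some }e\in\mathcal E\text{ with }e\not\subseteq P.$$
Such a shift is an isomorphism from $\mathbb A$ to $\mathbb A'$ on the sorts in $P$. The zero shift is safe for $\emptyset$.

Suppose that $\gamma$ is safe for $P$ and $|P|\le k-2$. For each sort $s$, we find a shift $\gamma^s$ that agrees with $\gamma$ on $P$ and is safe for $P\cup\{s\}$. If $e\not\subseteq P\cup\{s\}$, take $\gamma$. Otherwise $s\in e\setminus P$. Choose $l\notin P\cup\{s\}$ and $e'\supseteq\{s,l\}$, and add $1_e+1_{e'}$ to $\gamma_s$. Applying $\gamma^s$ to sort $s$, for every $s$, gives a bijection of the universe. We call it the *extension* of $\gamma$.

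Suppose now that neither run builds a row with $k$ distinct elements. We prove by induction along the runs that corresponding tables satisfy
$$r\in T\iff\gamma r\in T'$$
whenever $r$ has fewer than $k$ distinct elements and $\gamma$ is safe for its sorts. This holds for the input. Every operation except grouping preserves it, since shifts preserve shapes and safety passes to subrows.

For grouping, fix a key $r$ and a safe $\gamma$. Given a row with key $r$ and fewer than $k$ distinct elements, map its new elements in order of first occurrence. At each step, use the extension of the current shift and then update the shift. This is a shape-preserving bijection between such rows with key $r$ and such rows with key $\gamma r$. Each row is mapped by a shift that is safe for it. Hence the two groups have the same multiset of shapes.

In particular, emptiness tests agree. The runs take the same branches and give the same answer, a contradiction. ∎

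**Lemma 5.** *If a simplex sentence $\sigma$ of order $k$ reduces to $\varphi$, then every plan for $\varphi$ builds, on infinitely many inputs, a table with $\Omega(m^{k/(k-1)})$ rows. Some row of that table has at least $k$ distinct elements.*

*Proof.* Take $\mathcal E=\{e_1,\dots,e_k\}$, where $e_i=[k]\setminus\{i\}$, and put $R_i=R_{e_i}$. In $\mathbb A_c$, any $x_1,\dots,x_{k-2}$ extend to a tuple in $R_k$, because $x_{k-1}[e_k]$ can take either value.

Given a tuple in $R_k$, the equations $R_1,\dots,R_{k-1}$ determine all coordinates of $x_k$. Since the other vectors are even, the sum of these coordinates is
$$\sum_{j<k}c_{e_j}+\sum_{i<k}x_i[e_k]=\sum_{j\le k}c_{e_j}.$$
So a witness $x_k$ exists exactly when $c$ has even weight. Whatever its prefix, $\sigma$ is true in $\mathbb A$ and false in $\mathbb A'$.

Apply Lemma 4 to the reduction followed by the plan for $\varphi$. The reduction has tables with $O(N^{k-1})$ rows. For large $N$, the table given by Lemma 4 therefore belongs to the plan for $\varphi$, whose input has size $m=O(N^{k-1})$. ∎

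## 5 Binary Signatures via Grafting

In this section we prove Theorem 1. Write
$$\varphi=\mathsf Q_1x_1\cdots\mathsf Q_qx_q.\,f,\qquad\varphi_i(x_1,\dots,x_i)=\mathsf Q_{i+1}x_{i+1}\cdots\mathsf Q_qx_q.\,f,$$
where $f$ is a monotone combination of literals with distinct symbols. An atom $R(x,x)$ counts as unary.

### 5.1 Sorted structures

In a *sorted structure*, each $x_j$ ranges over its own nonempty domain, called sort $j$. That sort belongs to the player $\mathsf Q_j$. The player $\exists$ *prefers* true, and $\forall$ prefers false. An ordinary structure gives a sorted one by copying its universe $q$ times. There is also a converse.

**Lemma 6.** *A sorted structure with $n$ elements can be converted into an ordinary structure with the same value of $\varphi$, by a plan running in $O(n^2)$ time.*

*Proof.* Take the disjoint union of the sorts. If some argument of a literal has the wrong sort, consider the outermost such variable, and give the literal the value that its player does not prefer. This defines the relations, since no symbol occurs twice.

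Now replace a wrongly sorted value of $x_j$ by any value of sort $j$. Each literal either keeps its value or changes in favour of $\mathsf Q_j$. By monotonicity, every quantifier can be restricted to its sort. ∎

We work with sorted structures from now on. For a binary literal on $x_j,x_l$ with $j<l$, introduce an *edge atom* stating that the literal has the value preferred by $\mathsf Q_l$. A sorted structure is then a graph. Unary relations colour its vertices, and each edge is labelled by a nonempty set of edge atoms.

### 5.2 Normal forms

At *level* $i$, the sorts $1,\dots,i$ are *outer* and the others are *inner*.

*Modal formulas* have at most one free variable. They are built from unary atoms by Boolean connectives and the construction
$$\exists v.\ E(u,v)\land\theta(v).$$
Here $v$ has an inner sort, and $E$ is a possibly empty conjunction of edge atoms between $u$ and $v$. Modal formulas need only two variable names.

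A *pattern* has one of two forms.

- A *bare* pattern is one edge atom on $x_j,x_l$, where $j<l\le i$. It belongs to $\mathsf Q_l$.
- Any other pattern is a tree with at least one inner node and at least two outer nodes. Its outer nodes are leaves, and are distinct variables among $x_1,\dots,x_i$. Its inner nodes have inner sorts of a single player, to whom the pattern belongs. Each edge carries a nonempty conjunction of edge atoms, and each inner node carries a modal formula.

A pattern holds if it has a *match*: an assignment to its inner nodes that satisfies all these conditions. This is its meaning for both players.

A *normal form at level $i$* is a Boolean function $g$ of modal formulas and patterns, with free variables among $x_1,\dots,x_i$. It must be increasing in the $\exists$-patterns and decreasing in the $\forall$-patterns.

The matrix $\varphi_q=f$ is a normal form at level $q$. At level $0$ there are no patterns, so a normal form is a two-variable sentence. It remains to descend one level at a time.

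**Lemma 7.** *Given a normal form for $\varphi_i$ at level $i\ge1$, one can effectively either compute a normal form for $\varphi_{i-1}$ at level $i-1$, or conclude that a simplex sentence of order 3 reduces to $\varphi$.*

Negating $\varphi$ exchanges the players and preserves the edge atoms. So assume $\mathsf Q_i=\exists$. Let $g$ be the given normal form, and let $h$ exceed the total number of nodes in its patterns. Call a pattern *active* if it contains $x_i$.

### 5.3 Grafts

A *pointed structure* has exactly one element of each outer sort. We name these elements $x_1,\dots,x_i$. Since $\varphi_i$ and $g$ quantify only over inner sorts, it suffices to evaluate them on pointed structures.

Fix a pointed structure $D$, and let $I$ be its inner part. Choose a finite cover $\widetilde I$ of $I$ with no cycle of length at most $h$. A cover comes with a surjection onto $I$ that is bijective on each neighbourhood. Every finite graph has such covers (see [17]). Pull the sorts, colours and labels back to $\widetilde I$.

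For each pattern $p$ of $g$ that holds in $D$, fix a match. If $p$ is not bare and $L$ is a set of its outer nodes, define the *graft* $(p,L)$ as follows.

1. For each inner node $v$ of $p$, take a fresh copy of $\widetilde I$. In it, choose a vertex lying over the match of $v$.
2. Join the chosen vertices by the labelled edges of $p$.
3. Join them to the outer vertices in $L$ as prescribed by $p$.

A bare pattern has a single graft, its labelled edge, and $L$ consists of both ends.

For a multiset $\mathcal S$ of grafts, define a pointed structure $D[\mathcal S]$. Start with the coloured vertices $x_1,\dots,x_i$. Give each $x_j$ a private copy of $I$, joined to it as in $D$. Then add the grafts of $\mathcal S$, with disjoint inner parts.

**Lemma 8.**

*(a) The projection $D[\mathcal S]\to D$ is a homomorphism and preserves the truth value of every modal formula.*

*(b) Every match of a pattern $p'$ in $D[\mathcal S]$ lies in a single graft $(p,L)$. The set $L$ contains the outer nodes of $p'$, and $p$ and $p'$ belong to the same player.*

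*Proof.* (a) Edges and labels project to edges and labels. Conversely, every edge from the image of a vertex to an inner vertex lifts with all its labels. For an inner vertex, it lifts within its copy of $I$ or $\widetilde I$. For $x_j$, it lifts into its private copy. The projection is also onto. The claim follows by induction on modal formulas.

(b) This is immediate for bare patterns. Otherwise the inner nodes of $p'$ are connected, so they map into one graft or one private copy. A private copy is adjacent to only one outer vertex, while $p'$ has at least two. In a graft, each vertex of $L$ has a unique neighbour, whose sort belongs to the player of $p$. ∎

Consequently, the value of $g$ in $D[\mathcal S]$ does not depend on the multiplicities in $\mathcal S$.

Order the grafts of each pattern by inclusion of $L$. Call $\mathcal S$ *closed* if it is downward closed and contains every graft with $x_i\notin L$. For closed $\mathcal S$, inactive patterns have the same values in $D[\mathcal S]$ as in $D$: true ones have their own grafts, and false ones remain false by (a). If $\mathcal S$ contains all grafts, the same is true of all patterns.

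**Switching grafts.** Let $\mathcal S$ be closed, and fix $j<i$. Choose one or two maximal grafts of $\mathcal S$ whose sets $L$ contain both $x_j$ and $x_i$. Remove them from $D[\mathcal S]$. Replace $x_j$ and $x_i$ by sets $D_1$ and $D_2$ of duplicates, with the same colours and edges.

Let $\gamma$ be a removed graft that is not bare. Given relations $P\subseteq D_1\times C$ and $P'\subseteq D_2\times C$, add one copy of $\gamma$ for each $c\in C$. Attach this copy to $a\in D_1$ when $P(a,c)$ holds, and to $b\in D_2$ when $P'(b,c)$ holds. Keep its other attachments.

At the assignment $(x_j,x_i)=(a,b)$, each copy is either $\gamma$ or a smaller graft. All smaller grafts are already present, since only maximal ones were removed. Thus the copies affect $g$ exactly as if $\gamma$ were present under the condition
$$\exists c\in C.\ P(a,c)\land P'(b,c). \tag{1}$$

Taking $C=D_1$, with $P$ the equality relation, makes (1) any prescribed relation on $D_1\times D_2$. Taking disjoint unions of sets $C$ gives disjunctions of conditions. A bare graft can be switched by any prescribed relation directly.

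If $D_1,D_2,C$ have size $O(n)$, the result has $O(n)$ elements. Since $D$ and $\mathcal S$ are fixed, a plan constructs it in $O(n^2)$ time.

### 5.4 Eliminating one quantifier

*Proof of Lemma 7.* For a simplex instance of order 3, abbreviate
$$W(a,b)\ :=\ \exists c\in D_3.\ R_2(a,c)\land R_1(b,c).$$

**Step 1: active $\forall$-patterns.** Let $g_0$ be $g$ with all active $\forall$-patterns set to false. Suppose that $g$ and $g_0$ differ on some pointed structure $D$. By monotonicity, $g$ is false there and $g_0$ is true.

Start with all grafts of $D$. Remove the $\forall$-grafts with $x_i\in L$ and $|L|\ge2$, one at a time, in order of decreasing $|L|$. Every intermediate set is closed. By Lemma 8, at the end the active $\forall$-patterns are false and all other arguments of $g$ are unchanged. So some removal of a maximal graft $\gamma=(p,L)$ changes $g$ from false to true.

The graft $\gamma$ is not bare, because active bare patterns belong to $\exists$. Choose $x_j\in L\setminus\{x_i\}$ and switch $\gamma$ by the condition $\neg R_3(a,b)\lor W(a,b)$. All other outer sorts are singletons. In the resulting structure, $\varphi$ therefore says
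$$\mathsf Q_ja\ \exists b.\ R_3(a,b)\land\neg W(a,b).$$
This is the negation of a simplex sentence. Lemma 6 completes the reduction.

Otherwise $g$ and $g_0$ are equivalent, and we replace $g$ by $g_0$.

**Step 2: cycles through $x_i$.** A *witness tree* $U$ is a tree with at most $h$ nodes, including $x_i$, such that:

- the variables $x_1,\dots,x_{i-1}$ occur at most once each, and only as leaves;
- all remaining nodes other than $x_i$ have inner sorts belonging to $\exists$;
- every edge carries a nonempty conjunction of edge atoms;
- $x_i$ and each inner node carry a *type*: a truth value for each modal formula of that sort occurring in $g$ or its patterns.

There are finitely many witness trees. Read $U$ as the conjunction of its conditions, with its inner nodes existentially quantified.

Define $g_U$ by substituting constants into $g$. The modal formulas on $x_i$ receive the values in its type. An active pattern receives true exactly when it maps into $U$, fixing outer variables and respecting sorts, edge atoms and types. Then $g_U$ does not mention $x_i$. All active patterns belong to $\exists$, so $U\land g_U$ implies $g$.

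We claim that either a simplex sentence reduces to $\varphi$, or
$$g\ \equiv\ \bigvee_U\,(U\land g_U). \tag{2}$$

Let $g$ hold in $D$, and choose a minimal closed $\mathcal S$ for which it holds in $D[\mathcal S]$. Call the maximal grafts of $\mathcal S$ with $x_i\in L$ *critical*. Removing one critical graft makes $g$ false, by minimality. Removing a second leaves it false, since this can only destroy more active $\exists$-patterns.

*Case 1: two critical grafts, not both bare, share an outer vertex $x_j\ne x_i$.* Switch one that is not bare by $W(a,b)$, and the other by $R_3(a,b)$. Then $\varphi$ says
$$\mathsf Q_ja\ \exists b.\ R_3(a,b)\land W(a,b).$$
This is a simplex sentence, and Lemma 6 again completes the reduction.

*Case 2: there is no such pair.* Every active pattern that holds in $D[\mathcal S]$ has a match in a graft with $x_i\in L$, and hence in a critical graft. Choose one such match for each pattern. Let $U$ be the union of their images together with $x_i$, with the types that these vertices have in $D[\mathcal S]$.

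The graph $U$ is connected and has at most $h$ nodes. It has no cycle within a graft, because a graft is a tree with graphs of girth greater than $h$ attached at its nodes. Distinct critical grafts share only $x_i$, except for bare grafts on the same pair, which merge into one labelled edge. So $U$ is a tree, and each $x_j$ in it with $j<i$ is a leaf. It is thus a witness tree.

By Lemma 8(a), $U$ holds in $D$. Every active pattern that holds in $D[\mathcal S]$ maps into $U$. All other arguments of $g$ agree between $D[\mathcal S]$ and $D$. Hence $g_U$ holds in $D$ as well.

If Case 1 occurs for no $D$, this proves (2), and so
$$\varphi_{i-1}\ \equiv\ \bigvee_U\,\bigl((\exists x_i.\,U)\land g_U\bigr).$$
At level $i-1$, the formula $\exists x_i.\,U$ is an $\exists$-pattern if it has at least two free variables. Otherwise it is a modal formula. The right side is therefore a normal form.

**Effectiveness.** We need only decide whether $g\equiv g_0$ and whether (2) holds, since failure of either gives a reduction. In a pointed structure, an edge atom at an outer vertex is a unary predicate on inner vertices or a propositional constant. Deleting the outer nodes from a pattern or witness tree leaves a forest. Both equivalences can thus be written as two-variable sentences. Finite validity of such sentences is decidable [18]. ∎

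### 5.5 Combining the steps

*Proof of Theorem 1.* Apply Lemma 7 for $i=q,\dots,1$. If it always returns a normal form, we obtain a Boolean combination of modal sentences. On ordinary structures, this is an $\mathsf{FO}^2$-sentence.

Evaluate it bottom-up, as in [1]. Consider $\exists v.\,E(u,v)\land\theta(v)$, with $E$ written as a conjunction of literals over the input relations. If some literal is positive, filter and project its relation. Otherwise, for each $u$, count the $v$ satisfying $\theta$ that are paired with $u$ in at least one of the relations. The formula holds when this count is less than the number of all $v$ satisfying $\theta$. This gives a linear plan and $O(m)$ time.

If Lemma 7 returns a reduction, Lemma 5 gives the lower bound. The ordinary evaluation of a two-variable sentence uses at most two elements per row, so Lemma 5 also excludes two-variable definability. ∎

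*Proof of Corollary 2.* Under the hypothesis, no sentence in the hard case can be evaluated in linear time.

Conversely, suppose a simplex sentence $\sigma$ of order 3 has an $O(n^2)$ algorithm. Read $\sigma$ over a single universe, and consider $\sigma\land\forall u\forall v.\,G(u,v)$ with $G$ fresh. By Lemma 6, $\sigma$ reduces to this sentence, so the sentence is not two-variable definable. It can nevertheless be evaluated in linear time. Reject unless $G$ is complete, and otherwise use $m\ge n^2$. ∎

## 6 Nested Queries via Inclusion–Exclusion

In this section we prove Theorem 3. We use the following characterization [19]: a hypergraph is $\alpha$-acyclic if and only if its primal graph has no chordless cycle of length at least four and every clique lies in an edge. In particular, deleting vertices preserves acyclicity.

### 6.1 The algorithm

Suppose an acyclic hypergraph has an edge $X$, and its edges cover some vertex outside $X$. Then it has a vertex $z\notin X$ such that one edge $e_z$ containing $z$ includes all the others containing $z$. To find it, root a join tree at $X$ and repeatedly delete leaves contained in their parents. Any vertex private to a remaining leaf will do.

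We can therefore delete the vertices outside $X$ one at a time in this way. This has two standard consequences when $H(S,B)$ is acyclic.

**(A)** Let $K\subseteq Z_B$. Given integer tables with $O(m)$ nonzero entries on the atom edges of the restriction to $X_B\cup K$, we can sum their product over $K$ in linear time. The result is a product of such tables. At each step, multiply the tables containing $z$ into that of $e_z$ and sum out $z$. Replace each of the others by the indicator of the projection of its support.

**(B)** If $K$ is a connected component of $Z_B$, its neighbours in $X_B$ lie in one atom edge. Indeed, during deletion, the remaining neighbours of each connected component of deleted vertices lie in one atom edge. When $z$ is deleted, the edges for the components adjacent to $z$ all contain $z$, so they lie in $e_z$.

*Proof of the tractable case.* List the blocks in preorder, and write the query as $\mathsf Q_1Z_1\cdots\mathsf Q_\ell Z_\ell.\,\theta_\ell$. Let $\theta_t$ be the $0/1$-valued function obtained by applying the quantifiers after $Z_t$.

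A *monomial at stage $t$* has a selection $S$, and one factor for each atom in a block of $S$. The factor is the indicator of a subset of that atom's projection onto its variables in $Z_1\cup\dots\cup Z_t$. The empty selection gives the constant $1$. A product of monomials is a monomial for the union of their selections.

We represent each $\theta_t$ as an integer combination of a bounded number of monomials. For $t=\ell$, recursively expand the value $\prod_j a_j\cdot\prod_j(1-B_j)$ of each block body.

Now eliminate the $t$-th block $B$. We may assume its quantifier is existential, by passing to $1-\theta_t$ and complementing afterwards. Let $\beta_S$ be the monomial at stage $t-1$ that uses the full projections of the atoms of $S$.

For each assignment $y$ to the earlier variables, there is a largest selection $S$ with $\beta_S(y)=1$. The indicator that $S$ is this selection is
$$\beta_S\prod_{S'\not\subseteq S}(1-\beta_{S'}). \tag{3}$$
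At every extension of $y$, monomials whose selections are not contained in $S$ vanish. We treat each $S$ separately and ignore those monomials. If $B\notin S$, nothing depends on $Z_B$, and there is nothing to eliminate.

Otherwise, split $Z_B$ into its components $K$ in $H(S,B)$. Factor each monomial as
$$M=M^0\prod_K M^K,$$
where $M^K$ collects the factors meeting $K$. Let $V_K(y)$ be the set of vectors $(M^K)_M$ attained as the variables of $K$ vary. The components vary independently. So $\theta_{t-1}(y)$ is a fixed Boolean function of the values $M^0(y)$ and the tests $v\in V_K(y)$.

By inclusion–exclusion, the number of assignments attaining a vector $v$ is an integer combination of sums
$$\sum_{\text{assignments to }K}\ \prod_{M\in J}M^K ,$$
where $J$ is a set of monomials. Each product is the $K$-part of a monomial with some selection $S'\subseteq S$. If $B\notin S'$, the sum is a power of the universe size. Otherwise (A), applied to $H(S',B)$, computes it in factored form.

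By (B), all variables on which $V_K$ depends lie in a single atom of $S$. We can therefore tabulate the test $v\in V_K$ on that atom's projection in linear time. Multiplied by $\beta_S$, the test is a monomial at stage $t-1$. So is $\beta_SM^0$.

Expand the fixed Boolean function as a polynomial, multiply by (3), and sum over $S$. This represents $\theta_{t-1}$. All operations are plan operations on $O(m)$ rows, with polynomially bounded integers.

Finally, each hypergraph of a variant is a hypergraph $H(S,B)$ of the original query, up to renaming and repeated edges. Variants of acyclic queries are therefore acyclic. ∎

### 6.2 The reduction

*Proof of the hard case.* Let $H(S,B)$ be cyclic. We choose a set $Y$ of variables to represent $x_1,\dots,x_k$.

- If some clique lies in no edge, take a minimal one, $Y=\{y_1,\dots,y_k\}$, listed from outermost to innermost. Then $k\ge3$, every proper subset lies in an edge, and $y_k\in Z_B$. Let $y_i$ represent $x_i$.
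- Otherwise, let $Y$ be a chordless cycle of length at least four, and put $k=3$. The cycle meets $X_B$ in at most two vertices, which are consecutive. Choose consecutive $y_1,y_2$ that include them, outermost first, to represent $x_1,x_2$. The rest is a path in $Z_B$, all of whose vertices represent $x_3$.

Give each variable in $Y$ the domain of the variable it represents, and give all others a one-element domain. Call a relation *full* if it is the product of its domains. No edge contains more than $k-1$ variables of $Y$. Hence full relations have $O(n^{k-1})$ tuples in $B$, its ancestors and its selected descendants.

A variant of $B$ can impose arbitrary constraints on the sets $e\cap Y$, for atom edges $e$. If the atom lies in $B$, use its relation. If it lies in a descendant, add a separate copy of the chain of blocks leading to it. Make all other atoms of the chain full. Interpret the chosen atom as the constraint or its complement, according to the number of negations.

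In the cycle case, impose equalities along the path. In both cases, we can now impose $R_1,\dots,R_{k-1}$, because every edge that meets $Z_B$ is an atom edge.

Keep the ancestors of $B$, make their atoms full, and delete their other children. Put $\mathsf Q_i=\exists$ if the block of $y_i$ is at even distance from $B$, and $\mathsf Q_i=\forall$ otherwise. Up to an overall negation, the query then has the prefix $\mathsf Q_1x_1\cdots\mathsf Q_{k-1}x_{k-1}\exists x_k$. It remains to impose $R_k$.

If $y_{k-1}\in Z_B$, then $\mathsf Q_{k-1}=\exists$, and an atom edge contains $y_1,\dots,y_{k-1}$. Impose $R_k$ on that edge.

Otherwise all of $y_1,\dots,y_{k-1}$ lie in $X_B$. Let one variant $B'$ compute $\exists x_k\bigwedge_{i<k}R_i$. A second variant $B''$ can compute any relation $P(x_1,\dots,x_{k-1})$, in the form
$$\exists x_k\in D_1.\ x_k=x_1\land P(x_k,x_2,\dots,x_{k-1}).$$
There are two cases.

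- If $\mathsf Q_{k-1}=\forall$, take $P=\neg R_k$ and put both variants under the parent of $B$. Together they act as $B'\lor B''$.
- If $\mathsf Q_{k-1}=\exists$, the parent of $B$ quantifies no variable of $Y$ and is not the root. Take $P=R_k$ and use two copies of the parent, one above each variant. Together they act as $B'\land B''$.

This gives the reduction to a variant.

Suppose finally that $\varphi$ is correlated. Tag values so that the domains of the variant's variables are disjoint. Interpret each symbol of $\varphi$ as the union of the relations of its copies.

Assign the ancestor variables of a non-root block $C$ within one chain of copies. Then $C$ holds exactly when one of its copies directly below that chain holds. This is immediate when $C$ is a single atom without quantified variables. Otherwise, connectivity forces all of $Z_C$ into the same copy, and the atom meeting the parent forces that copy to lie below the given chain. The claim then follows by induction from the leaves.

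So $\varphi$ has the same value as the variant. Lemma 5 gives both lower bounds. ∎

## 7 Further Consequences and Open Problems

### 7.1 Counting does not save the third variable

**Corollary 9.** *If a sentence as in Theorem 1 is equivalent to a two-variable sentence with counting quantifiers, then it is equivalent to one without them.*

*Proof.* The counting sentence has a plan with at most two elements per row. Lemma 5 therefore excludes the hard case. ∎

### 7.2 Unrestricted sentences of higher arity

For arbitrary self-join-free sentences, linear time and linear plans are different notions.

**Proposition 10.** *The sentence*
$$\forall x_1\cdots x_6.\ G(x_1,\dots,x_5)\land\bigl(R(x_1,x_2,x_3,x_4)\lor S(x_3,x_4,x_5,x_6)\lor T(x_1,x_2,x_5,x_6)\bigr)$$
*can be evaluated in $O(m)$ time. Every plan for it builds a table with $\Omega(m^{6/5})$ rows on infinitely many inputs.*

*Proof.* Let $n$ be the size of the universe. Reject unless $G$ is complete, so that $m\ge n^5$. It remains to test whether the complements of $R,S,T$ form a triangle on pairs of elements. This takes $O(n^5)$ time, since the matrix multiplication exponent is below $5/2$ [20].

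For the lower bound, apply Lemma 4 with $k=6$ and with $\mathcal E$ consisting of the scopes of $R,S,T$. Let $G$ be complete, and let $R,S,T$ be the complements of the three relations $R_e$. The three equations have a common solution in $\mathbb A$. They have none in $\mathbb A'$, as summing them shows. So the sentence separates the resulting structures, which have size $O(N^5)$. Some table must have $\Omega(N^6)$ rows. ∎

Here $G$ only pads the input. Variants allow such an atom to interact with the others, which is why Theorem 3 is unaffected.

### 7.3 Open problems

Our lower bounds for unrestricted algorithms remain conditional, and Theorem 1 does not cover equality atoms.

**Question 1.** Does an $O(n^2)$ algorithm for any problem in Table 1 give one for triangle detection? If so, Corollary 2 would need only the classical triangle assumption.

**Question 2.** Does Theorem 1 extend to every number of variables? That is, if a self-join-free sentence over binary relations is not equivalent to any $\mathsf{FO}^k$-sentence, must every plan for it build tables with $\Omega(n^{k+1})$ rows on some $n$-element structures?
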